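# Identifiability of Poisson DAG Models without Poisson Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Overdispersion identifies a Poisson directed acyclic graphical (DAG) model by finding a marginally Poisson root and working downstream. We ask what happens when no such root is available, because the graph has an infinite past, the roots are not Poisson, or the roots lie outside the observed region. For log-linear rates we classify the failures of identifiability. Two models of one distribution can differ only by reversing time in a *Gibbs sampler for the undirected Poisson graphical model*, and every such sampler can be reversed in equilibrium. We deduce a necessary and sufficient condition for finite DAGs with arbitrary root distributions. For general sublinear rates, we show that a failure requires an infinite path of exactly exponential edges. Finally, in sparse models with negative weights, parents can be learned from a bounded neighborhood with $O(\log p)$ samples away from Gibbs samplers, and this is impossible inside them.

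## 1 Introduction

There are two standard graphical models for multivariate counts. In the undirected model of Besag [2] and Yang et al. [3], each node is Poisson given all other nodes. In the DAG model of Park and Raskutti [1], each node is Poisson given its parents. Park and Raskutti contrast the two and prove that the DAG model is identifiable. A root has variance equal to its mean, every other node is overdispersed, and the comparison can be repeated after conditioning on the nodes already found.

This induction needs a Poisson root to start from. A stationary time series typically has no root. In a finite network the roots represent outside influences, so they are the nodes least likely to be exactly Poisson. Is the direction of an edge encoded in the nearby mechanisms, or only inherited from the roots? We show that the answer is governed by the undirected model.

Later guarantees for log-linear and generalized linear DAGs [4, 5] concern finite graphs. The closest work is by Bodik and Chavez-Demoulin [6], who allow arbitrary root distributions. For two nodes they find the exact Poisson exception, which is the bivariate law with Poisson conditionals [2, 7]. For more nodes they give a sufficient edge-by-edge condition, following Peters et al. [8]. Song, Park and Park [9] allow arbitrary roots and unknown conditional families. Their multivariate theorem requires the canonical parameter to be nonlinear along every edge, which excludes the log-linear model used in [1].

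For time series, the analogous results on linear processes single out Gaussian noise [10, 11]. It is standard that a Gibbs sampler [12] in equilibrium, read backward, is a Gibbs sampler with the opposite scan, and samplers have been used to construct stationary series [13]. Synchronous dynamics satisfying detailed balance were characterized in [14]. Our main theorem is a converse to the standard fact. It assumes no stationarity, no sites and no relation between the two causal orderings. The sites, the scan and the undirected model are all derived.

In Section 3 we give this classification, extend the two-node characterization of [6] to all finite log-linear DAGs, and treat general rate functions. In Section 4 we show that Gibbs samplers are also the obstruction to learning large finite DAGs locally. The paper is theoretical and reports no simulations.

## 2 Poisson DAG Models

Let $G$ be a DAG on a finite or countable set $V$, in which every node has finitely many parents $\mathrm{Pa}(j)$ and children $\mathrm{Ch}(j)$. Write $\mathcal N(j)$ for the neighbors of $j$ in the moralized graph. A set is *ancestral* if it contains the parents of its members. An *ordering* is an injection $\tau:V\to\mathbb Z$ that increases along edges. Let $\mathbb N=\{0,1,\dots\}$.

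Let $g_j:\mathbb N^{\mathrm{Pa}(j)}\to(0,\infty)$ depend on each of its arguments. We say that $(G,g)$ *represents* a law $\mathbb P$ on $\mathbb N^V$ if, for some ordering $\tau$ and all $j$,

$$X_j\mid (X_k:\tau(k)<\tau(j))\sim \mathrm{Poisson}\big(g_j(X_{\mathrm{Pa}(j)})\big).\tag{1}$$

For finite $V$ this is the model of [1]. The representation is *log-linear* if

$$g_j(x)=\lambda_j\exp\Big(\sum_k\theta_{jk}x_k\Big),\qquad \lambda_j=e^{\theta_j},\tag{2}$$

where the weights $\theta_{jk}$ may have either sign. We call $\lambda_j$ the *mass* of $j$ and $r_j=(\theta_{jk})_{k\in V}$ its *row*.

The undirected model on a finite set $S$, with symmetric interactions $J_{jk}\le0$, is

$$\mathbb P(x_S)\propto\prod_{j\in S}\frac{\lambda_j^{x_j}}{x_j!}\,\exp\Big(\sum_{\{j,k\}\subset S}J_{jk}x_jx_k\Big).\tag{3}$$

A Gibbs sampler for (3) repeatedly discards one variable and redraws it given the rest. Regarding every draw as a node produces a DAG of the form (2). Because Poisson counts can be split into independent summands, we also allow a variable to be stored in several pieces.

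**Definition 2.1.** A *Gibbs sampler* has a countable set of *sites* and a symmetric matrix $J$ on the sites, with zero diagonal and finitely many nonzero entries per row. Each node $j$ has a site $a_j$, a mass $\lambda_j>0$, and integer birth and death times $b_j<d_j$. The *state* at time $t$ is $S_t=\{j:b_j\le t<d_j\}$. We require:

- **(S1)** All nodes that are born or die at a given time belong to one site.
- **(S2)** For each site $a$, the state $S_t$ has finitely many nodes at $a$, and their total mass $\Lambda_a>0$ does not depend on $t$.

For nodes, write $J_{jk}=J_{a_ja_k}$, and say that $j$ and $k$ *interact* if $J_{jk}\ne0$. The *forward* and *backward weights* are

$$\theta^{\rightarrow}_{jk}=J_{jk}\mathbf 1\{k\in S_{b_j}\},\qquad \theta^{\leftarrow}_{jk}=J_{jk}\mathbf 1\{k\in S_{d_j}\}.\tag{4}$$

A law is *in equilibrium* if, for all $t$ and $j\in S_t$,

$$X_j\mid X_{S_t\setminus\{j\}}\sim\mathrm{Poisson}\Big(\lambda_j\exp\sum_{k\in S_t}J_{jk}X_k\Big).\tag{5}$$

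Thus a node reads the state at its birth in the forward DAG, and at its death in the backward DAG. Sorting by birth time gives an ordering of the first DAG, and sorting by decreasing death time gives one of the second. With one node per site in each state, this is the usual sampler with an arbitrary scan. With finitely many sites, equilibrium means that every state has law (3).

## 3 Identifiability

We begin with two variables. For $w<0$, consider the law proportional to $\lambda^{x+y}e^{wxy}/(x!\,y!)$. Both of its conditionals are log-linear Poisson. The stationary Markov chain with this law for consecutive pairs is therefore represented by both

$$\cdots\to X_{-1}\to X_0\to X_1\to\cdots\qquad\text{and}\qquad\cdots\leftarrow X_{-1}\leftarrow X_0\leftarrow X_1\leftarrow\cdots.$$

Every node is marginally overdispersed, and conditioning on either neighbor removes the overdispersion. This chain is a Gibbs sampler with two sites. Our main result says that every log-linear failure has the same explanation.

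**Theorem 3.1** (Classification).

*(a) Suppose that $\mathbb P$ has two log-linear representations, and let $D$ be the set of nodes whose rows differ. Then all masses agree, and $D$ is ancestral in both DAGs. If $D\neq\emptyset$, it is the node set of a Gibbs sampler with these masses and with $J\le0$. On $D$, the two representations have the forward and the backward weights of this sampler, and $\mathbb P$ is in equilibrium.*

*(b) Conversely, for every Gibbs sampler with $J\le0$, the forward weights represent a law in equilibrium. Every such law is also represented by the backward weights. If there are finitely many sites, the forward weights represent only one law.*

All proofs are in the supplementary material. The main idea is a conservation law: each row carries the same total mass in both representations. Following this mass from node to node traces out infinite lines, from which we build the sites.

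In particular, the direction of an edge with positive weight is always identifiable. The parents of $j$ are identifiable unless $j$ ends an infinite directed path whose edges all have the same negative weight.

Stationary models repeat their weights, so the exceptions arise naturally there. Consider an autoregression with rate $\lambda\exp(\sum_{k=1}^q w_kX_{t-k})$, where $w\neq0$, and put $w_k=0$ for other $k$. It is also a log-linear autoregression in reversed time if and only if $w\le0$ and, for some $m$, $w_k=w_{m-k}$ for all $k$. Necessity holds because each backward row in (4) is some node's forward row. For sufficiency, put node $t$ at site $t \bmod m$, with $b_t=t$, $d_t=t+m$ and $J_{a,a+k}=w_k$ for $0\le k<m$.

We next turn to finite graphs. In a *free-root model*, $V$ is finite, the roots are independent with arbitrary positive mass functions on $\mathbb N$, and all other nodes follow (1) and (2).

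Consider a Gibbs sampler with $J\le0$ and finitely many sites, at least two. Call a node $u$ a *pivot* if:

- the graph of $J$ is a star centered at $a_u$;
- $\lambda_u=\Lambda_{a_u}$, so that $u$ occupies its site alone; and
- every other node of $S_{b_u}$ dies before $u$.

For pivots $u,v$ with $b_u<b_v$, the *star run* from $u$ to $v$ is the free-root model on $\{j:b_u\le b_j\le b_v\}$ in which the root $u$ has mass function

$$p_u(x)\propto\frac{\lambda_u^x}{x!}\exp\Big(\sum_{a\ne a_u}\Lambda_ae^{J_{aa_u}x}\Big)\tag{6}$$

and the other nodes have their forward weights. In its *reversal*, the root is $v$, with mass function $p_v$, and the other nodes have their backward weights.

**Theorem 3.2** (Arbitrary roots). *Two free-root models have the same law if and only if the second is obtained from the first by reversing a possibly empty collection of disjoint ancestral star runs, leaving everything else unchanged.*

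The run with two nodes is the exception found in [6]. Another run is the diamond $u\to\{l_1,l_2\}\to v$, with $\theta_{l_iu}=\theta_{vl_i}<0$, $\lambda_u=\lambda_v$ and root law (6). Reversing it moves the collider from $v$ to $u$, so the two DAGs need not be Markov equivalent.

Finally we consider general rates. Call a representation *sublinear* if $g_j(x)/x_k\to0$ as $x_k\to\infty$, for all $j,k$ and all fixed values of the other coordinates. Bounded rates qualify. Call an edge $k\to j$ *exponential* if, for some fixed values of the other parents, $g_j=c\,q^{x_k}$ for all $x_k\in\mathbb N$, where $0<q<1$.

**Theorem 3.3** (General rates). *Let $(G,g)$ and $(G',g')$ be sublinear representations of one law. If $g_j\ne g'_j$, then $G$ contains an infinite path $\cdots\to j_2\to j_1\to j$ of exponential edges, all reversed in $G'$. Moreover, if $g$ is log-linear, then so is $g'$.*

For models with negative weights, Theorem 3.1 therefore holds against all sublinear alternatives. For general rates we prove only the necessary condition above, not a classification.

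Sublinearity cannot be relaxed to linear growth. Let $0<q<1$ and take the law proportional to $e^{-a}(1+a)^bq^{yb}/(y!\,a!\,b!)$. Then

$$Y\mid A,B\sim\mathrm{Poisson}(q^B),\quad A\mid Y\sim\mathrm{Poisson}(e^{q^Y-1}),\quad B\mid A,Y\sim\mathrm{Poisson}((1+A)q^Y).$$

Alternately redraw $(A,B)$ and $Y$ in stationarity. The only parent of $A_t$ is $Y_t$ going forward and $Y_{t+1}$ going backward, yet $Y_t\to A_t$ is not exponential.

## 4 Algorithm

We now return to $p$-node models and ask whether the parents of a node can be learned without working down from the roots. Let $\mathcal M$ be the class of finite log-linear models with $|\theta_j|\le\beta$, nonzero weights in $[-\beta,-\alpha]$ for some fixed $\alpha>0$, and moralized graph of degree at most $\Delta$. As in the analysis of the ordering step in [1], we take the moralized graph as given. Let $B_\rho(j)$ be its ball of radius $\rho$ around $j$.

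Write $\delta_k$ for the $k$th unit vector. For a configuration $x$ on $\{k\}\cup\mathcal N(k)$, Lemma A.1 gives the *local odds*

$$O_k(x):=\log\frac{(x_k+1)\mathbb P(x+\delta_k)}{\mathbb P(x)}=\theta_k+\sum_l(\theta_{kl}+\theta_{lk})x_l-\sum_{l\in\mathrm{Ch}(k)}\lambda_le^{r_l\cdot x}(e^{\theta_{lk}}-1).\tag{7}$$

---

**Algorithm 1: Local odds fitting**

**Input:** $n$ independent samples, a node $j$, a radius $\rho$, and a finite grid in the allowed parameter ranges.

1. Estimate $O_k(x)$ by empirical frequencies, for all $k\in B_\rho(j)$ and all $x$ with entries at most $\rho$. Stop if a required frequency is zero.
2. List the DAGs on $B_{\rho+1}(j)$ with grid parameters whose moralized graph is contained in the given one. Choose one that minimizes the largest difference between the right side of (7) and these estimates.

**Output:** the parents of $j$ in the chosen DAG.

---

### 4.1 Computational Complexity

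For fixed $\Delta$, radius and grid, Step 1 takes time $O(n)$ and Step 2 takes constant time. All nodes can be processed in parallel, with total work $O(np)$. The constants may be very large, and the purpose of the algorithm is to determine when local learning is possible.

### 4.2 Statistical Guarantees

The *$\kappa$-ancestry* of $j$ is the DAG induced on $j$ and its ancestors within $\kappa$ steps, with $j$ marked. Call a node of a Gibbs sampler *ambiguous* if its forward and backward parents differ.

We say that $j$ is *$(\kappa,\varepsilon)$-Gibbs-like* if its $\kappa$-ancestry is isomorphic to the forward $\kappa$-ancestry of an ambiguous node in a sampler with finitely many sites and $J\le0$, with corresponding intercepts and weights within $\varepsilon$.

**Theorem 4.1** (Local recovery). *For all $\Delta,\alpha,\beta,\kappa$ and $\varepsilon>0$, there are a radius $\rho$, a grid and a constant $C$ with the following property. For every model in $\mathcal M$ and $\gamma\in(0,1)$, if $n\ge C\log(2p/\gamma)$, then with probability at least $1-\gamma$, Algorithm 1 returns $\mathrm{Pa}(j)$ for every $j$ that is not $(\kappa,\varepsilon)$-Gibbs-like.*

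The proof uses compactness, so the constants are not explicit. The next result shows that samplers must be excluded, even when all roots are Poisson. Call a time interval $[s,t]$ a *sweep* if $S_s\cap S_t=\emptyset$.

**Theorem 4.2** (No local recovery in a sampler). *Take a Gibbs sampler with finitely many sites, $J\le0$ and total mass $\Lambda=\sum_a\Lambda_a$. Let $V_T=\bigcup_{|t|\le T}S_t$. Let $\mathbb P^\rightarrow_T$ and $\mathbb P^\leftarrow_T$ be the finite Poisson DAG models obtained by restricting its forward and backward weights to $V_T$. Suppose that $[-T,-t_0]$ and $[t_0,T]$ each contain $M$ consecutive sweeps. Then every test between the two models, based on $n$ samples of $X_{V_{t_0}}$, errs under one of them with probability at least*

$$\tfrac12-n(1-e^{-\Lambda})^M.$$

For example, consider a $p$-node chain with equal intercepts and equal negative weights. It is identifiable by [1]. Nevertheless, finding its direction from the middle third of its nodes requires $e^{\Omega(p)}$ samples.

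## References

[1] G. Park and G. Raskutti, "Learning large-scale Poisson DAG models based on overdispersion scoring," *NIPS*, 2015.

[2] J. Besag, "Spatial interaction and the statistical analysis of lattice systems," *J. R. Stat. Soc. B*, 1974.

[3] E. Yang, G. Allen, Z. Liu and P. Ravikumar, "Graphical models via generalized linear models," *NIPS*, 2012.

[4] G. Park and S. Park, "High-dimensional Poisson DAG model learning using $\ell_1$-regularized regression," arXiv:1810.02501.

[5] C. Deng, I. Lee and B. Aragam, "Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization," arXiv:2611.11667.

[6] J. Bodik and V. Chavez-Demoulin, "Identifiability of causal graphs under nonadditive conditionally parametric causal models," arXiv:2303.15376.

[7] B. C. Arnold and D. J. Strauss, "Bivariate distributions with conditionals in prescribed exponential families," *J. R. Stat. Soc. B*, 1991.

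[8] J. Peters, J. Mooij, D. Janzing and B. Schölkopf, "Causal discovery with continuous additive noise models," *JMLR*, 2014.

[9] E. Song, H. Park and G. Park, "Discrete score matching enables causal discovery from count data," arXiv:2609.39326.

[10] G. Weiss, "Time-reversibility of linear stochastic processes," *J. Appl. Probab.*, 1975.

[11] S. Bauer, B. Schölkopf and J. Peters, "The arrow of time in multivariate time series," *ICML*, 2016.

[12] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE TPAMI*, 1984.

[13] M. Pitt, C. Chatfield and S. Walker, "Constructing first order stationary autoregressive models via latent processes," *Scand. J. Stat.*, 2002.

[14] O. Kozlov and N. Vasilyev, "Reversible Markov chains with local interaction," in *Multicomponent Random Systems*, 1980.

# Supplementary Material

Primes refer to the second representation. We use the standard fact that, for finite $W$, the functions $x^\nu e^{r\cdot x}$ with distinct $(\nu,r)\in\mathbb N^W\times\mathbb R^W$ are linearly independent on $\mathbb N^W$.

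## A Preliminaries

For finitely supported $x$, define the finite sum

$$L(x)=\sum_l\{x_l\log g_l(x)-g_l(x)+g_l(0)\}.$$

**Lemma A.1.** *Suppose that $(G,g)$ represents $\mathbb P$.*

*(i) Given its non-descendants, $X_j$ is Poisson with rate $g_j$.*

*(ii) Every configuration on a finite set has positive probability.*

*(iii) For finite $W\supset\{j\}\cup\mathcal N(j)$ and $x\in\mathbb N^W$,*

$$(x_j+1)\,\mathbb P(X_W=x+\delta_j)=e^{L(x+\delta_j)-L(x)}\,\mathbb P(X_W=x).$$

*Proof.* Given the nodes with $\tau<s$, the finite window $s\le\tau\le t$ has a mass function that is a product of Poisson factors. This gives (ii).

For (i), take a window containing $j$ and sum out its descendants in decreasing order. Only the factor of $j$ then involves $x_j$. Let $t\to\infty$ and use martingale convergence.

For (iii), take a window containing $W$. The factors involving $x_j$ are those of $j$ and its children, and they involve only coordinates in $W$. The identity holds for the conditional mass function, and it survives integration over the coordinates outside $W$. ∎

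By (ii) and (iii), two representations of one law have functions $L,L'$ with equal increments. Both vanish at $0$, so for all finitely supported $x$,

$$\sum_lx_l\log\frac{g_l(x)}{g'_l(x)}=\sum_l\{g_l(x)-g_l(0)-g'_l(x)+g'_l(0)\}.\tag{8}$$

## B Proof of Theorem 3.1

We first prove the combinatorial part. For use in Theorem 4.1, we do not assume that an integer ordering exists.

**Proposition B.1.** *Suppose that two log-linear DAGs on a countable set have finite degrees and satisfy (8). Then their masses agree, and $D=\{j:r_j\ne r_j'\}$ is ancestral in both. The set $D$ splits into sites with an interaction matrix $J$, in which every site has a neighbor, such that:*

*(i) If $G$ has an ordering, $D$ is a Gibbs sampler whose forward and backward weights are those of $G$ and $G'$.*

*(ii) In any case, the same conclusion holds for the restriction to any finite set of sites in one connected component of $J$.*

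*Proof.* **Step 1: conservation.** On a finite set of coordinates $W$, the left side of (8) is a polynomial and the right side is a finite combination of exponentials. Linear independence gives

$$\lambda_j=\lambda_j',\qquad\theta_{jk}+\theta_{kj}=\theta'_{jk}+\theta'_{kj},\tag{9}$$

$$\sum_{j:\,r_j=r}\lambda_j=\sum_{j:\,r'_j=r}\lambda_j\qquad\text{for every }r\ne0.\tag{10}$$

For (10), choose $W$ to contain the support of $r$ and of each of the finitely many rows whose support meets it. A row that agrees with $r$ on $W$ then equals $r$.

By (9), each edge of $G$ is either *kept* or *reversed* in $G'$, with the same weight, and $G'$ has no other edges. The set $D$ consists of the endpoints of reversed edges. Nodes outside $D$ contribute equally to both sides of (10), so (10) also holds with both sums restricted to $D$.

**Step 2: lines.** Sum (10) over all $r$ with $r(j)\ne0$. This shows that $\mathrm{Ch}(j)$ and $\mathrm{Ch}'(j)$ have equal mass. After canceling the kept children, we see that every $j\in D$ has both an incoming and an outgoing reversed edge. In particular, $r_j$ and $r'_j$ are nonzero.

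Call $i\in D$ a *successor* of $j\in D$ if $r_i=r'_j$. By (10), every node of $D$ has a successor and is a successor. It has finitely many successors, because nodes with a common nonzero row share a parent.

If $j\to k$ is reversed, then $r'_j(k)\ne0$, so $j\to k\to i$ in $G$ for every successor $i$ of $j$. Hence *a node is a $G$-ancestor of its successors*.

A *line* is a sequence $(j_s)_{s\in\mathbb Z}$ in which $j_{s+1}$ is a successor of $j_s$. Its nodes are distinct. Each node of $D$, together with any one of its successors, lies on a line.

**Step 3: times.** Choose an injection $\tau:V\to\mathbb R$ that increases along the edges of $G$, integer-valued in case (i). One exists because a countable partial order has a linear extension, which embeds in $\mathbb Q$. For $j\in D$, set

$$b_j=\min\{\tau(i):i\in D,\ r_i=r_j\},\qquad d_j=\min\{\tau(i):i\in D,\ r_i=r'_j\}.$$

Then $b_j\le\tau(j)<d_j$, and $d_j=b_i$ exactly when $i$ is a successor of $j$. The lifetimes $[b_j,d_j)$ along a line $\ell$ therefore partition an open interval $I(\ell)$. Define $S_t$ as in Definition 2.1. We claim that

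$$j\in D,\ \theta_{jk}\ne0\quad\Longrightarrow\quad k\in D,\ \ b_k<b_j<d_k.\tag{11}$$

Since $k$ is a parent of every node with row $r_j$, we have $\tau(k)<b_j$. Take any line with $j_0=j$. If the edge $k\to j_s$ is kept, then $k\to j_{s+1}$ is an edge of $G$. Since $k$ has finitely many children, some edge $k\to j_s$ with $s\ge0$ is reversed. Thus $k\in D$, and $j_s$ is a parent of every successor of $k$. This gives $d_k>\tau(j_s)\ge b_j$, proving (11).

It follows that $D$ is ancestral in $G$. It is also ancestral in $G'$, because $r'_j$ is the row of a successor.

**Step 4: sites.** For lines $\ell=(j_s)$ and $\ell'=(k_t)$, equation (9) reads

$$\theta_{j_sk_t}+\theta_{k_tj_s}=\theta_{j_{s+1}k_t}+\theta_{k_{t+1}j_s}.$$

Summing over $t$, with finitely many nonzero terms, shows that

$$J(\ell,\ell'):=\sum_t\theta_{j_sk_t}$$

does not depend on $s$. By (11), only the node of $\ell'$ alive at time $b_{j_s}$ can contribute to this sum.

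If $J(\ell,\ell')\ne0$, the argument in Step 3 produces a reversed edge $k_t\to j_s$. Then $\theta_{k_{t+1}j_s}=\theta'_{k_tj_s}=\theta_{j_sk_t}\neq0$, so $J(\ell',\ell)=J(\ell,\ell')$. Thus $J$ is symmetric.

Define the sites to be the classes of the equivalence relation generated by succession. The sum $\sum_t\theta_{jk_t}$ is unchanged when $j$ is replaced by a successor. Hence $J(\ell,\ell')$ depends on $\ell$ only through its site, and by symmetry the same holds for $\ell'$. Taking a line through $k$ now gives

$$\theta_{jk}=J_{jk}\mathbf 1\{k\in S_{b_j}\}\qquad(j,k\in D).$$

The case $k=j$ shows that $J$ has zero diagonal. Applying the formula to a successor of $j$ gives $\theta'_{jk}=J_{jk}\mathbf 1\{k\in S_{d_j}\}$.

A node has a parent on every line that interacts with its site, so each site has finitely many neighbors. It has at least one by Step 2.

**Step 5: the sampler conditions.** The nodes born at a given time share a row $r$, and those dying at that time are the nodes of $D$ with $r'_j=r$. By (10), these two finite sets have equal mass. Each newborn node is a successor of each dying node. This proves (S1) and shows that each update preserves the mass at its site.

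If $i$ belongs to a site neighboring $a$, every node of $S_{b_i}$ at $a$ is a parent of $i$. So there are finitely many such nodes, and at least one. When the times are integers, this proves (S2) and hence (i).

For (ii), suppose that $J(\ell,\ell')\ne0$. Every birth time on $\ell$ lies in $I(\ell')$ and conversely, so $I(\ell)=I(\ell')$. All lines in one component therefore share an interval $I$.

Fix $a$ and $i$ as above, and $t\in I$. Every node born at $a$ during $(b_i,t]$ is reached by successor steps from the finitely many nodes of $S_{b_i}$ at $a$. If there were infinitely many, König's lemma would give a line with all birth times at most $t$, contradicting $I(\ell)=I$. We can take $b_i$ arbitrarily early in $I$. Hence the update times of finitely many sites are locally finite in $I$, with no first or last element. Relabeling them by $\mathbb Z$ proves (ii). ∎

For the probabilistic part, fix a Gibbs sampler and a time $t$. Let $A$ and $B$ be the nodes that die and are born at $t$, and let $C=S_{t-1}\cap S_t$. The sets $A$ and $B$ lie at one site $a$ and have the same mass $m$. If they are empty, there is nothing to prove at this time. Put $\phi(x)=\exp(\sum_{k\in C}J_{aa_k}x_k)$.

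Let $(P_A)$ be the statement that, given $X_C$, the variables $X_j$ for $j\in A$ are independent and Poisson with rates $\lambda_j\phi(X_C)$. Define $(P_B)$ likewise. Then $(P_A)$ is equivalent to (5) at time $t-1$ for all $j\in A$, and $(P_B)$ is equivalent to (5) at time $t$ for all $j\in B$.

**Proposition B.2.** *Assume $(P_A)$ and $(P_B)$, and let $j\in C$. Then (5) holds for $j$ at time $t-1$ if and only if it holds at time $t$.*

*Proof.* At time $t-1$, condition (5) says that for all sufficiently large finite $W\subset C$,

$$(x_j+1)\mathbb P(x_W+\delta_j,x_A)=\lambda_j\exp\Big(\sum_{k\in C}J_{jk}x_k+J_{a_ja}\sum_{k\in A}x_k\Big)\mathbb P(x_W,x_A).$$

Insert $(P_A)$ and use $\phi(x+\delta_j)=e^{J_{a_ja}}\phi(x)$. The condition becomes

$$(x_j+1)\mathbb P(x_W+\delta_j)=\lambda_j\exp\Big(\sum_{k\in C}J_{jk}x_k+m\phi(x)(e^{J_{a_ja}}-1)\Big)\mathbb P(x_W).$$

This involves $A$ only through $m$. The computation at time $t$ therefore gives the same condition. ∎

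*Proof of Theorem 3.1(a).* Proposition B.1(i) supplies the sampler. Within $D$, birth times increase along edges of $G$, and death times decrease along edges of $G'$. Lemma A.1(i), applied to the two representations, gives $(P_B)$ and $(P_A)$ at every time. Thus (5) holds for each node at its birth, and by Proposition B.2 it holds throughout its life.

Suppose that $J_{jk}>0$ for some $j,k\in S_0$. Condition on the value zero at all other nodes of $S_0$ that interact with $j$ or $k$. This event has positive probability. By (5), the conditional mass function of $(X_j,X_k)$ is proportional to $\lambda_j^x\lambda_k^ye^{J_{jk}xy}/(x!\,y!)$. This is unbounded along $x=y$, a contradiction. Every site occurs in $S_0$, so $J\le0$. ∎

*Proof of Theorem 3.1(b).* Take the laws (3) on finite sets increasing to $S_0$. Each coordinate is stochastically dominated by $\mathrm{Poisson}(\lambda_j)$, so a subsequence converges in finite-dimensional distributions. The limit $\mu_0$ satisfies (5), since that condition consists of identities between finite-dimensional probabilities.

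Define $\mu_t$ for $t>0$ by successively discarding $A$ and drawing $B$ according to $(P_B)$. For $t<0$, work backward by discarding $B$ and drawing $A$ according to $(P_A)$. By Proposition B.2, every $\mu_t$ satisfies (5), and the forward update maps $\mu_{t-1}$ to $\mu_t$. The Markov chain with these marginals and updates is an equilibrium law represented by the forward weights.

Now take any law represented by the forward weights. By Lemma A.1(i), its states form a Markov chain with the forward updates, and $X_A$ is independent of $X_B$ given $X_C$. The law of $X_A$ given all states from time $t$ onward is therefore its law given $X_C$. In equilibrium this is $(P_A)$. Sorting by decreasing death time gives the backward representation.

Finally, suppose there are finitely many sites. Each node has rate at most its mass. After a sweep, the state is therefore identically zero with probability at least $e^{-\Lambda}$, whatever the initial state. By Doeblin's argument,

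$$M\text{ sweeps contract total variation distance by the factor }(1-e^{-\Lambda})^M.\tag{12}$$

Infinitely many sweeps precede every time, so the law is unique. ∎

## C Proof of Theorem 3.2

**Sufficiency.** Consider a star run from $u$ to $v$. All its other nodes are born after $u$, and all nodes other than $v$ die before $v$. We first check that the required parents lie in the run.

Let $k$ be a forward parent of $j\ne u$ or a backward parent of $j\ne v$. If $b_k<b_u$, then $k\in S_{b_u}$, so $k$ is at a leaf site and dies before $u$. Then $j$ is at the site of $u$ and is born or dies strictly inside the lifetime of $u$, which is impossible.

A forward parent is born before $j$, so it lies in the run. If a backward parent has $b_k>b_v$, then $j\in S_{b_v}\setminus\{v\}$. Hence $k$ is born at the site of $v$ during the lifetime of $v$, which is again impossible.

Give the whole sampler its equilibrium law. Summing (3) over the leaves shows that $X_u$ and $X_v$ have mass functions $p_u$ and $p_v$. By Theorem 3.1(b) and Lemma A.1(i), the marginal law on the run factorizes both as the run and as its reversal. Reversing an ancestral run in a larger model therefore preserves both acyclicity and the joint law.

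**Necessity.** The idea is to glue alternating copies of the two models into an infinite one.

**Step 1: gluing.** Let $R,R'$ be the root sets, and put $K=R\cap R'$, $R_0=R\setminus K$ and $R'_0=R'\setminus K$. Condition on $X_K=x_K$. This gives a law $Q$ on $V\setminus K$ and changes each intercept to $\theta_j+\sum_{k\in K}\theta_{jk}x_k$.

Take copies $V^n$ of $V\setminus K$ for $n\in\mathbb Z$. Glue $V^{2n-1}$ to $V^{2n}$ along $R_0$, and $V^{2n}$ to $V^{2n+1}$ along $R'_0$. Let the copies form a Markov chain in which each has law $Q$ and consecutive copies are independent given their shared nodes. We identify $V\setminus K$ with $V^0$, and call $V^n\setminus V^{n-1}$ *block $n$*.

This law has two log-linear representations. The forward one generates the blocks in increasing order, using the first model in even copies and the second in odd copies. The backward one generates the sets $V^n\setminus V^{n+1}$ in decreasing order, with the models exchanged.

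Apply Theorem 3.1(a), with $\tau$ listing the blocks in order. Let $D$ be the resulting sampler. Choose $s$ so that $\tau\le s$ exactly on the negative blocks.

**Step 2: a node of $D$ is born by time $s$ exactly when it lies in a negative block.** One direction follows from $b_j\le\tau(j)$. For the other, suppose that a node in a nonnegative block shares its forward row $r\ne0$ with a node $l\in D$ in a negative block. Then $r$ is supported on $R_0=V^{-1}\cap V^0$, and $l$ lies in block $-1$.

The reflection $V^n\leftrightarrow V^{-1-n}$ fixes $R_0$ and exchanges the representations. So the mirror image $l^*\in V^0$ of $l$ belongs to $D$ and has backward row $r$. Thus $l$ is a successor of $l^*$, and $\tau(l^*)<\tau(l)\le s$. This forces $l^*\in R_0$, hence $l^*=l$, a contradiction.

**Step 3: the state at time $s$.** Every $u\in R_0$ has a $G'$-parent outside $R$, since otherwise the roots in $R$ would be dependent. This backward parent lies in block $0$, whereas the forward parents of $u$ lie in $V^{-1}$. Hence $u\in D$, and Step 2 gives $b_u\le s<d_u$. Thus $R_0\subset S_s$.

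Let $j\in F:=S_s\setminus R_0$. Its backward row is supported on the negative copies. It is also the forward row of a successor, which lies in a nonnegative block. So this nonzero row is supported on $R_0$.

Consequently $F$ is finite. No two of its nodes interact, since the first to die would have the other as a backward parent. Summing (3) over $F$ gives

$$Q(x_{R_0})\propto\prod_{u\in R_0}\frac{\lambda_u^{x_u}}{x_u!}\exp\Big(\sum_{\{u,u'\}\subset R_0}J_{uu'}x_ux_{u'}+\sum_{j\in F}\lambda_je^{\sum_{u\in R_0}J_{ju}x_u}\Big).$$

The roots are independent, so the mixed difference of $\log Q(x_{R_0})$ in distinct coordinates $u,u'$ vanishes:

$$J_{uu'}+\sum_{j\in F}\lambda_j(e^{J_{ju}}-1)(e^{J_{ju'}}-1)\,e^{\sum_{z\in R_0}J_{jz}x_z}=0.$$

Terms with equal exponents have equal signs. By linear independence, $J_{uu'}=0$ and no $j\in F$ interacts with both $u$ and $u'$.

The interaction graph on $S_s$ is therefore a union of stars, each centered at one $u\in R_0$. Nodes at the same site have the same nonempty set of neighbors, so $u$ is alone at its site. Each leaf has $u$ as its backward parent and so dies before $u$. Thus every component of the sampler contains exactly one $u\in R_0$, and $u$ is a pivot of that component.

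No node of the component is born in $(b_u,s]$. Such a node would have $u$ as its only parent in both directions, and so would not belong to $D$.

**Step 4: the runs.** Steps 2 and 3 apply equally between blocks $0$ and $1$, with the models exchanged. Each component therefore contains exactly one $v\in R'_0$, which is a pivot and is its last-born node in block $0$. The component meets $V^0$ precisely in the star run from $u$ to $v$. The first model uses this run, and the second uses its reversal.

It remains to remove the conditioning. The set $D$, its sites, its times and $J$ are constructed from the rows, so they do not depend on $x_K$. Neither does $p_u$, because the roots are independent. By (6) and linear independence, $p_u$ determines $\lambda_u$ and $\sum_{a\ne a_u}\Lambda_a$ for its component.

The total mass of each state of that component is therefore constant in $x_K$. It is a finite sum of positive multiples of exponentials in $x_K$, so every summand is constant. Hence no node of a run has a parent in $K$ in either model.

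A node outside $K$ and the runs has equal rows on $V\setminus K$, and equal conditional intercepts for every $x_K$. All its parameters therefore agree. The nodes of $K$ are roots in both models and have the same marginals. ∎

## D Proof of Theorem 3.3

**Step 1: both sides of (8) vanish.** Let $f$ be their common value on $\mathbb N^W$, for finite $W$. Define commuting operators

$$(T_l^N\varphi)(x)=\varphi(x)-\frac{x_l}{N}\varphi(x^{l\leftarrow N}),$$

where $x^{l\leftarrow N}$ is $x$ with coordinate $l$ replaced by $N$. The operator $T_l^N$ annihilates the $l$th term on the left of (8). Hence $\prod_{l\in W}T_l^{N_l}f=0$.

The right side of (8) shows that $f$ is sublinear in each coordinate. Sending the $N_l$ to infinity one at a time gives $f=0$. Thus

$$H(x):=\sum_lx_l\log g_l(x)=\sum_lx_l\log g'_l(x).$$

**Step 2: interaction terms.** We use the Möbius expansion familiar from the Hammersley–Clifford theorem [2]. For finite $U$, put

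$$\varphi^U(x)=\sum_{U'\subset U}(-1)^{|U\setminus U'|}\varphi(x\mathbf 1_{U'}).$$

Then $\varphi=\sum_U\varphi^U$, and $\varphi^U=0$ if $\varphi$ ignores a coordinate in $U$. We have

$$H^U=\sum_{l\in U}x_l(\log g_l)^{U\setminus\{l\}}.$$

The $l$th term can be nonzero only if $U\setminus\{l\}\subset\mathrm{Pa}(l)$. By acyclicity, this holds for at most one $l$. When $H^U\ne0$, call that node $h(U)$, and define $h'(U)$ from $G'$. Then

$$x_j\log g_j=\sum_{h(U)=j}H^U,\qquad x_j\log g'_j=\sum_{h'(U)=j}H^U.\tag{13}$$

If $g$ is log-linear, each nonzero $H^U$ is a multiple of $x_j$ or of $x_jx_k$. By (13), $g'$ is then log-linear, which proves the last assertion of the theorem.

Call $U$ *reversed* if $H^U\ne0$ and $j=h(U)$ differs from $k=h'(U)$. In that case $k\to j$ in $G$ and $j\to k$ in $G'$. Also $H^U=x_jx_kc_U$, where $c_U$ depends only on $U\setminus\{j,k\}$. By (13), a node belongs to $D=\{j:g_j\ne g'_j\}$ exactly when it equals $h(U)$ or $h'(U)$ for some reversed $U$.

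**Step 3: every $j\in D$ equals $h(U)$ for a reversed $U$.** Suppose not. List the $G$-children of $j$ as $l_1,\dots,l_m$ in causal order. Then (13) gives

$$\log g'_j(x)=\log g_j(x)+\sum_{i=1}^mx_{l_i}c_i(x),$$

where $c_i$ depends only on $\mathrm{Pa}(l_i)$.

Fix $i$ and $x$. Set $x_{l_{i+1}},\dots,x_{l_m}$ to zero and let $x_{l_i}\to\infty$. This changes none of $g_j,c_1,\dots,c_i$, so sublinearity of $g'_j$ forces $c_i(x)\le0$. Hence $g'_j\le g_j$ everywhere. But

$$\mathbb E e^{-g_j(X)}=\mathbb P(X_j=0)=\mathbb E e^{-g'_j(X)}.$$

Lemma A.1(ii) now gives $g_j=g'_j$, a contradiction.

**Step 4: the path.** For $j\in D$, choose an inclusion-minimal reversed $U$ with $h(U)=j$, and put $k=h'(U)\in D$. Any set $U'\ni k$ with $h(U')=j$ is reversed, because $k$ is not a $G'$-parent of $j$.

By minimality, on configurations supported in $U$, the function $\log g_j$ equals $x_kc_U$ plus a term that does not involve $x_k$. Fix the other coordinates so that $c_U\ne0$. Sublinearity gives $c_U<0$, so $k\to j$ is exponential, and it is reversed in $G'$. Repeating the argument from $k$ produces the infinite path. ∎

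## E Proof of Theorem 4.1

Call a DAG a *candidate* if it satisfies the constraints in Step 2 of Algorithm 1, with parameters anywhere in the allowed ranges. We claim that there are $\rho$ and $\eta>0$, depending only on $\Delta,\alpha,\beta,\kappa,\varepsilon$, with the following property. If $j$ is not $(\kappa,\varepsilon)$-Gibbs-like, every candidate whose tested odds are within $\eta$ of the true odds gives $j$ its true parents.

Otherwise there is a counterexample for each $\rho$, with $\eta=1/\rho$. For each fixed radius, there are finitely many types of marked ball carrying two sets of directed edges, and the parameters lie in compact sets. Along a diagonal subsequence, every ball stabilizes and all parameters converge.

The limit is a pair of log-linear DAGs with bounded degrees on a countable set. They are acyclic because a cycle would appear in a finite ball. No edge disappears, because all weights are at most $-\alpha$. They give different parents to the marked node $j$, and their expressions (7) agree at every node and configuration.

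These expressions are the increments of $L$ and $L'$, so (8) holds. Apply Proposition B.1. We have $j\in D$, and the $\kappa$-ancestry and backward parents of $j$ lie in finitely many sites of one component. By part (ii), these sites form a Gibbs sampler with $J\le0$ in which $j$ is ambiguous. Far enough along the subsequence, the marked node is therefore $(\kappa,\varepsilon)$-Gibbs-like. This contradiction proves the claim.

By uniform continuity of (7), we can choose a grid such that the true model, restricted to $B_{\rho+1}(j)$ and rounded to the grid, has all tested odds within $\eta/3$ of the truth. Suppose that all estimated odds are also within $\eta/3$ of the truth. The minimum in Step 2 is then at most $2\eta/3$, so the minimizer is within $\eta$ of the truth and the claim applies.

It remains to control the estimates. Over all nodes, they use at most $p(\rho+2)^{\Delta+1}$ events $\{X_W=x\}$, where $W=\{k\}\cup\mathcal N(k)$ and the entries of $x$ are at most $\rho+1$.

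Each such event has probability at least a constant $c(\Delta,\beta,\rho)>0$. To see this, require in addition that all parents of $W$ outside $W$ be zero, and reveal the nodes in causal order. Each added requirement has conditional probability at least $\exp(-e^\beta)$. Given the earlier requirements, each node of $W$ has rate between $e^{-\beta-\beta\Delta(\rho+1)}$ and $e^\beta$.

Hoeffding's inequality and a union bound now give the required accuracy with probability at least $1-\gamma$ when $n\ge C\log(2p/\gamma)$. ∎

## F Proof of Theorem 4.2

Let $\mathbb P$ be the equilibrium law from Theorem 3.1(b). Under $\mathbb P^\rightarrow_T$, the states from time $-T$ to time $T$ form a Markov chain with the forward updates. By (12), the laws of $X_{V_{t_0}}$ under $\mathbb P^\rightarrow_T$ and $\mathbb P$ are within $(1-e^{-\Lambda})^M$ in total variation.

The backward weights also represent $\mathbb P$. The same argument, run from time $T$ downward, gives the same bound for $\mathbb P^\leftarrow_T$.

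The two laws of $n$ independent samples are therefore within $2n(1-e^{-\Lambda})^M$ of each other. The two error probabilities of any test sum to at least one minus this distance, which proves the theorem. ∎
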